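# The Well-Posedness Threshold of Sparse Regularized Linear Regression at Finite Precision

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine when $l_1$ regularized least squares is well-posed for a random $m\times n$ forward operator whose entries come from a finite alphabet. Under an explicit entropy condition, and up to an exponentially small probability, the solution is unique for all data if and only if no row, and no difference of two rows, attains its largest modulus more than $m$ times. For $L$ equally likely symmetric levels, the probability of well-posedness is $\mathbb P(\mathrm{Bin}(n,2/L)\le m)^m+O(e^{-cm})$, so the threshold is $n\sim Lm/2$. For every non-constant finitely supported distribution, we determine the largest dimension of a solution set up to an additive constant, and show that it jumps from bounded to linear in $m$ at an explicit ratio $n/m$. The main tool is a comparison theorem: at exponential scale, a random polytope has no more facets with spread normals than a Gaussian one.

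## 1 Introduction

In a linear inverse problem, parameters $x\in\mathbb R^n$ are estimated from data $b\in\mathbb R^m$ observed through a forward operator $A\in\mathbb R^{m\times n}$. When $m<n$, a standard estimate is

$$\mathbf S(b):=\operatorname*{argmin}_{x\in\mathbb R^n}\Big\{\tfrac12\|Ax-b\|_2^2+f(x)\Big\},\tag{1}$$

where $f$ promotes sparsity. The basic example is the LASSO, $f(x)=\gamma\|x\|_1$ with $\gamma>0$. The problem is *well-posed* if $\mathbf S(b)$ is a single point for every $b$ and this point varies continuously with $b$.

Tibshirani [2] proved that the LASSO solution is unique when the columns of $A$ are in general position; see [3] for the generalized LASSO. Necessary and sufficient conditions were obtained in [4, 5]. Everink, Dong and Andersen [1] extended them to convex piecewise linear $f$ and drew three conclusions:

1. A continuously distributed operator gives a well-posed LASSO almost surely.
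2. One *bad measurement*, a row attaining its largest modulus more than $m$ times, makes the LASSO ill-posed.
3. Verifying well-posedness is co-NP-hard.

The first conclusion does not cover operators stored or realized with a fixed number of bits. The second shows that it can fail for them, and the third suggests that the failures have no simple description. We show that for random operators they do have one.

The closest probabilistic results concern singularity of discrete random matrices, studied by Rudelson and Vershynin [7], Tikhomirov [8], Jain, Sah and Sawhney [9], and recently Hu, Song and Wu [10]. These treat a single square matrix, and its singularity probability is too large to be summed over all signed submatrices of $A$ near the threshold. Simultaneous independence of columns is studied in [11] for sets of $(1-\delta)m$ columns, and in [12] for large alphabets. The link between LASSO models and faces of a polytope appears in [6]. Faces of random polytopes are counted in [13] for Gaussian points, and in [14, 15] for exponentially many discrete points. To our knowledge, these works do not yield the threshold for uniqueness for all data.

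To state the result, define the *defect*

$$\Delta(A):=\max_{b\in\mathbb R^m}\dim\mathbf S(b).$$

It vanishes exactly when (1) is well-posed. Let $N(A)$ be the largest number of entries of maximal modulus in a nonzero vector that is a row of $A$ or a difference of two rows.

Let $\xi$ be a non-constant random variable with finite support $\Omega\subset\mathbb R$ and Shannon entropy $H$, in natural logarithms. Put

$$p:=\max\Big\{\mathbb P\big(|\xi|=\max_{a\in\Omega}|a|\big),\ 2\,\mathbb P(\xi=\max\Omega)\,\mathbb P(\xi=\min\Omega)\Big\}.$$

With $\Phi$ the standard normal distribution function and $0^0=1$, put

$$\Psi(\lambda):=\frac{2\lambda^\lambda}{(\lambda-1)^{\lambda-1}}\ \max_{s\ge0}\ e^{-s^2/2}\big(2\Phi(s)-1\big)^{\lambda-1},\qquad\lambda\ge1.$$

Let $a_1,a_2,\ldots\in\mathbb R^m$ have independent entries distributed as $\xi$, and write $A_n=[a_1\ \cdots\ a_n]$.

**Theorem 1.1 (Well-posedness at finite precision).** *Let $f=\gamma\|\cdot\|_1$ and $k=\lfloor\log\Psi(1/p)/H\rfloor$.*

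*(i) For every $\Lambda\ge1$ there is $c>0$ such that, for large $m$, with probability at least $1-e^{-cm}$,*

$$\max\{N(A_n)-m,\,0\}\le\Delta(A_n)\le\max\{N(A_n)-m,\,k\}\qquad\text{for all }n\le\Lambda m.$$

*(ii) Suppose $H>\log\Psi(1/p)$. There is $c>0$ such that, for large $m$, with probability at least $1-e^{-cm}$, the following holds for all $n\ge1$: problem (1) with $A=A_n$ is well-posed if and only if $N(A_n)\le m$.*

Since $N(A_n)\approx pn$, the transition occurs at $n/m=1/p$ for every distribution. Part (ii) identifies the exact column at which well-posedness is lost. Its entropy condition is mild, because $\Psi(\lambda)=O(\sqrt{\log\lambda})$ as $\lambda\to\infty$. Its conclusion holds for every symmetric equiprobable alphabet and for every equiprobable alphabet with at least five letters. For distributions of low entropy, we prove that the defect below the threshold is bounded, but not that it is zero.

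Section 2 expresses the defect through dual certificates. Section 3 studies the certificates of random operators. Section 4 shows, for separable convex piecewise linear regularization, that any large defect is caused by boundedly many measurements, and deduces Theorem 1.1. Section 5 discusses bit precision, general position and computational complexity.

## 2 The geometry of separable regularization

Let $f(x)=\sum_i\varphi(x_i)$, where $\varphi:\mathbb R\to\mathbb R\cup\{\infty\}$ is convex piecewise linear, has a unique minimizer, and has a domain with nonempty interior. This includes the LASSO with nonnegativity or box constraints. Let $\Sigma$ be the finite set of slopes of $\varphi$. The range of $\partial\varphi$ is a closed interval whose finite endpoints belong to $\Sigma$.

Subsection 2.1 gives a quantitative form of the criterion in [1, 4]. Subsection 2.2 treats certificates that use few measurements, and Subsection 2.3 collects properties of $\Psi$.

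### 2.1 Certificates

**Definition 2.1 (certificate).** A vector $y\in\mathbb R^m$ is a *certificate* if $a_i^Ty\in\operatorname{range}(\partial\varphi)$ for every column $a_i$ of $A$. Its *tight set* is $T(y):=\{i: a_i^Ty\in\Sigma\}$. It is *basic* if the submatrix $A_{T(y)}$ has rank $m$.

**Lemma 2.2 (formula for the defect).** *Problem (1) is well-posed if and only if $\Delta(A)=0$. Moreover, $\Delta(A)$ is the maximum of $\operatorname{nullity}(A_{T(y)})$ over all certificates. If $\operatorname{rank}A=m$, then $\Delta(A)$ is the maximum of $|T(y)|-m$ over basic certificates.*

*Proof.* Since $f$ is coercive, solutions exist and are locally bounded in $b$. Limits of solutions are solutions, so uniqueness implies continuity.

By strict convexity, all solutions for given $b$ have the same residual $y=b-Ax$. By Fermat's rule, $y$ is a certificate and

$$\mathbf S(b)=\Big\{x\in\prod_i(\partial\varphi)^{-1}(a_i^Ty):\ Ax=b-y\Big\}.$$

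The $i$-th factor is a nondegenerate interval if $i\in T(y)$, and a point otherwise. Thus $\dim\mathbf S(b)\le\operatorname{nullity}(A_{T(y)})$. For any certificate $y$, equality is attained at $b=y+Ax$, with $x$ in the relative interior of the product.

Suppose $\operatorname{rank}A=m$ and $y$ is not basic. Choose $e\ne0$ orthogonal to the tight columns. Some column is not orthogonal to $e$. Take $t$ of least modulus such that one of these columns is tight for $y+te$. This vector is a certificate, since leaving $\operatorname{range}(\partial\varphi)$ requires passing through a slope. The tight set has grown, its rank has increased, and its nullity has not decreased. Repeating this step gives a basic certificate. $\square$

### 2.2 Bad measurements

For the LASSO, rescaling $y$ lets us take $\gamma=1$. Certificates then satisfy $\|A^Ty\|_\infty\le1$, and tight columns satisfy $|a_i^Ty|=1$.

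**Lemma 2.3 (two rows suffice).** *Let $f=\|\cdot\|_1$. Then $\Delta(A)\ge N(A)-m$. Suppose further that $A$ has entries in $\Omega$, that $2\le r\le m$, and that every set of $r$ rows displays all patterns in $\Omega^r$ among its columns. Then every certificate with at most $r$ nonzero entries satisfies $|T(y)|\le N(A)$.*

*Proof.* For the first claim, apply Lemma 2.2 to a multiple of a coordinate vector or of a difference of two coordinate vectors.

For the second, assume $T(y)\ne\emptyset$, and put $\omega_+=\max\Omega$ and $\omega_-=\min\Omega$. Changing the signs of $A$ and $y$ if necessary, assume $\omega_+\ge|\omega_-|$ and $\mathbf 1^Ty\ge0$. Choose $j$ with $y_j>0$.

Among patterns $u$ on the support of $y$, the function $u^Ty$ has a unique maximizer $u^+$ and a unique minimizer $u^-$. Their entries lie in $\{\omega_-,\omega_+\}$, and their values sum to $(\omega_++\omega_-)\mathbf 1^Ty$. Both patterns occur, so every tight column displays one of them.

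If the sum is positive, only $u^+$ is tight, and every tight column has $A_{ji}=\omega_+$. If $\omega_++\omega_-=0$, every tight column has $|A_{ji}|=\omega_+$. If $\mathbf 1^Ty=0$, choose $l$ with $y_l<0$. Then every tight column has $|A_{ji}-A_{li}|=\omega_+-\omega_-$. $\square$

### 2.3 The facet exponent

Let $I(q):=\Phi'(\Phi^{-1}(q))$ be the Gaussian isoperimetric function, with $I(0)=I(1)=0$. It is continuous and symmetric about $1/2$, and it is concave because $I''=-1/I$. The substitution $q=2-2\Phi(s)$ gives

$$\Psi(\lambda)=\frac{\lambda^\lambda}{(\lambda-1)^{\lambda-1}}\,G(\lambda),\qquad G(\lambda):=\max_{0\le q\le1}2\sqrt{2\pi}\,I(q/2)(1-q)^{\lambda-1}.\tag{2}$$

**Lemma 2.4 (properties of $\Psi$).** *The function $\Psi$ is nondecreasing and right-continuous, and $\Psi(\lambda)\le C\sqrt{\log(e\lambda)}$. Furthermore,*

$$\Psi(3/2)<3,\qquad\Psi(\lambda)<2\lambda\ \text{ for }\lambda\ge2,\qquad\Psi(\lambda)<\lambda\ \text{ for }\lambda\ge5.$$

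*Proof.* By (2), $\Psi(\lambda)$ is the maximum over $q$ of the product of

$$2\sqrt{2\pi}\,\frac{I(q/2)}q\qquad\text{and}\qquad\frac{\lambda^\lambda}{(\lambda-1)^{\lambda-1}}\,q(1-q)^{\lambda-1}.$$

The first factor is nonincreasing in $q$. The second is at most $1$, equals $1$ at $q=1/\lambda$, and increases with $\lambda$ as long as $\lambda q\le1$. For $\lambda'>\lambda$, replacing $(\lambda,q)$ by $(\lambda',\min\{q,1/\lambda'\})$ therefore does not decrease the product. This proves monotonicity. Right-continuity follows because $G$ is nonincreasing.

The growth bound follows from $I(q/2)\le Cq\sqrt{\log(e/q)}$. Bound the second factor by $1$ for $q\ge\lambda^{-2}$, and by $e\lambda q$ otherwise.

For the numerical bounds we use Pólya's comparison [18]. A centered square has smaller Gaussian measure than the centered disc of equal area. With $u=2\Phi(s)-1$, this gives $e^{-s^2/2}\le(1-u^2)^{\pi/4}\le(1-u^2)^{3/4}$. Maximizing over $u$ yields

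$$\frac{\Psi(\lambda)}{2\lambda}\le\Big(\frac3{2\lambda+1}\Big)^{3/4}\Big(\frac{2\lambda^2}{(\lambda-1)(2\lambda+1)}\Big)^{(\lambda-1)/2}\le\Big(\frac3{2\lambda+1}\Big)^{3/4}e^{\frac{\lambda+1}{4\lambda+2}}.$$

The middle expression equals $(243/256)^{1/4}$ at $\lambda=3/2$. The last expression is decreasing, is below $0.93$ at $\lambda=2$, and is below $0.497$ at $\lambda=5$. $\square$

## 3 Certificates of random forward operators

Subsection 3.1 shows that a basic certificate is either very sparse or spread out. Subsection 3.2 counts the spread certificates of the LASSO. Subsection 3.3 bounds the probability that a further column is tight for one of them.

Rescaling $A$ does not change the family of tight sets, so assume $\operatorname{Var}\xi=1$. Put $\mu=\mathbb E\xi$, $\xi^\circ=\xi-\mu$, $M=\max|\xi^\circ|\ge1$ and $A^\circ=A-\mu\mathbf 1\mathbf 1^T$. Throughout, $m$ is large and $n\le\Lambda m$. Constants may depend on $\xi$ and on parameters already fixed.

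A quantity is *negligible* if, for every $K$, it is at most $e^{-Km}$ for large $m$. A union of $e^{O(m)}$ events of uniformly negligible probability has negligible probability. Besides Hoeffding's inequality, we use four known facts.

- **(F1)** For every $K$ there is $C$ with $\mathbb P(\|A_n^\circ\|>C\sqrt m)\le e^{-Km}$ [16, Theorem 4.4.5].
- **(F2)** For a unit vector $z$, the distribution function of $\sum_jz_j\xi_j^\circ$ is within $C\|z\|_\infty$ of $\Phi$ (Berry–Esseen [17]). The same error bound follows for expectations of unimodal functions with values in $[0,1]$.
- **(F3)** If $|y_1|,\dots,|y_r|\ge s>0$, then $\sum_jy_j\xi_j$ lies in any given interval of length $8s$ with probability at most $C/\sqrt r$ (Kolmogorov–Rogozin [17]).
- **(F4)** $A_m$ is invertible with probability at least $1-e^{-cm}$ [9, Theorem 1.4].

### 3.1 Sparse and spread vectors

Following [7], call a unit vector in $\mathbb R^d$ *$\delta$-incompressible* if its distance from every vector with at most $\delta d$ nonzero entries exceeds $\delta$.

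**Definition 3.1 (spread vector).** A vector $y\in\mathbb R^m$ is *$(r,\delta)$-spread* if there is a set $J$ of $r$ indices such that $\sigma:=\|y_{J^c}\|_2>0$ and $z:=y_{J^c}/\sigma$ is $\delta$-incompressible.

Given $J$, put $d=m-r$. Split each column $a_i$ into its *head* $u_i\in\Omega^J$ and its centered *tail* $v_i=(a_i)_{J^c}-\mu\mathbf 1\in\mathbb R^d$. These are independent, and $(u,v)$ denotes a fresh copy. For every real $s$,

$$a_i^Ty-s=\sigma\big(v_i^Tz-t_s(u_i)\big),\qquad t_s(u):=\frac{s-u^Ty_J}\sigma-\mu\mathbf 1^Tz.\tag{3}$$

Thus $y_J$, however large, enters only through the $|\Omega|^r$ values of a *level function* $t_s$. Since $|v^Tz|\le M\sqrt m$, clipping these values to $[-m,m]$ does not affect the comparisons below. After clipping and rounding to a mesh of at least $1/m$, there are only polynomially many level functions.

**Proposition 3.2 (sparse or spread).** *For $\theta>0$ and $\Lambda\ge1$, there are $r\ge2$ and $\delta,c>0$ such that the following holds with probability at least $1-e^{-cm}$. If at least $\theta m$ of the numbers $a_i^Ty$, $i\le\Lambda m$, are equal, then $y$ has at most $r$ nonzero entries or is $(r,\delta)$-spread.*

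*Proof.* We choose $\varepsilon$ small, then $r$ large, then $\delta$ small. There is a set $\mathcal N$ of at most $(3e/\delta^2)^{\delta d}$ vectors such that every unit vector that is not $\delta$-incompressible lies within $2\delta$ of $\mathcal N$.

Consider triples $(J,z_0,t^0)$, with $z_0\in\mathcal N$ and $t^0$ a level function rounded to mesh $\varepsilon$, such that

$$\mathbb P\big(|v^Tz_0-t^0(u)|\le2\varepsilon\big)\le\theta/(4\Lambda).\tag{4}$$

By Hoeffding's inequality, the probability that at least $\theta m/2$ columns satisfy the event in (4) is at most $e^{-\theta^2m/(8\Lambda)}$. For small $\delta$, a union bound excludes this for all such triples. Assume also the norm bound (F1).

Suppose $y$ violates the proposition, with common value $s$. Let $J$ index its $r$ entries of largest modulus. Approximate the corresponding $z$ by $z_0\in\mathcal N$, and $t_s$ by $t^0$. At most $C\delta^2m/\varepsilon^2\le\theta m/2$ columns have $|v_i^T(z-z_0)|>\varepsilon$. Hence at least $\theta m/2$ columns satisfy the event in (4), and so (4) fails. Chebyshev's inequality now gives

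$$\mathbb P\big(|v^Tz-t_s(u)|\le4\varepsilon\big)\ge\frac\theta{4\Lambda}-\frac{4\delta^2}{\varepsilon^2}\ge\frac\theta{8\Lambda}.$$

If $\|z\|_\infty\le\varepsilon$, the left side is at most $C\varepsilon$ by (F2). Otherwise $|y_j|\ge\varepsilon\sigma$ for all $j\in J$, and it is at most $C/\sqrt r$ by (3) and (F3). These two constants depend only on $\xi$, so both cases contradict our choices. $\square$

### 3.2 Counting spread certificates

Fix $r$ and $\delta$. Let $Z_n$ count the pairs $(B,s)$, with $B\subseteq\{1,\dots,n\}$, $|B|=m$ and $s\in\{\pm1\}^B$, for which $A_B$ is invertible and $y=A_B^{-T}s$ is $(r,\delta)$-spread with $\|A_n^Ty\|_\infty\le1$.

For standard Gaussian entries, $\|A_B^{-T}s\|_2$ is distributed as $\sqrt m/|g|$, with $g$ standard normal. It follows that $\Psi(n/m)$ is the exponential growth rate of the expected number of facets of $\operatorname{conv}\{\pm a_i\}$. The next theorem shows that discrete entries cannot exceed this rate. We do not claim that the normals are delocalized. The effect of their large coordinates is controlled by the concavity of $I$.

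**Theorem 3.3 (Gaussian comparison).** *Uniformly for $m\le n\le\Lambda m$, we have $\mathbb EZ_n\le(\Psi(n/m)+o(1))^m$.*

The proof is a smoothed Kac–Rice count. In this subsection, $o_\varepsilon$ denotes a quantity that tends to zero when first $m\to\infty$ and then $\varepsilon\to0$.

**Lemma 3.4 (regularized determinant).** *Let $V$ be a $d\times m$ matrix of independent copies of $\xi^\circ$, and fix $\varepsilon\in(0,1)$. Except with negligible probability,*

$$\det(VV^T/m+\varepsilon^2\mathrm{Id})\le e^{-m+o_\varepsilon m}.$$

*Proof.* Expose the rows in a given subset $R$ one at a time. If the first $j-1$ are linearly independent, the squared distance of the $j$-th from their span has conditional mean $m-j+1$ and variance at most $Cm$. Call the step exceptional if it exceeds this mean by more than $\varepsilon m$. The probability that some $R$ has more than $\varepsilon m$ exceptional steps is at most $4^m(C/(\varepsilon^2m))^{\varepsilon m}$, which is negligible.

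Every squared distance is at most $M^2m$. Outside this event, for all $R$,

$$\det(V_RV_R^T/m)\le(M^2/\varepsilon)^{\varepsilon m}\,\varepsilon^{|R|-m}\prod_{i=1}^m(i/m+\varepsilon).$$

The regularized determinant equals $\sum_R\varepsilon^{2(d-|R|)}\det(V_RV_R^T/m)$, so it is at most

$$(M^2/\varepsilon)^{\varepsilon m}\,\varepsilon^{-r}(1+\varepsilon)^d\prod_{i=1}^m(i/m+\varepsilon).$$

The claim follows from $\int_0^1\log x\,dx=-1$. $\square$

*Proof of Theorem 3.3.* Fix $B$ and $\varepsilon<\delta/4$. For a set $J$ and level functions $t_-\le t_+$ rounded to mesh $1/m$, define

$$W(\zeta):=\prod_{i\in B}\ \sum_{\pm}\exp\Big(-\frac{(v_i^T\zeta-t_\pm(u_i))^2}{2\varepsilon^4}\Big)\ \prod_{i\notin B}\exp\Big(-\frac{\operatorname{dist}\big(v_i^T\zeta,[t_-(u_i),t_+(u_i)]\big)^2}\varepsilon\Big).$$

Let $\mathbf R$ be the set of $\zeta\in\mathbb R^d$ with $\|\zeta\|_2\le2$ and distance at least $\delta/2$ from all vectors with at most $\delta d$ nonzero entries. We estimate $\int_{\mathbf R}W$ from both sides.

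*Step 1: each certificate contributes to the integral.* There are at most $4^{\Lambda m}$ pairs $(B,s)$. Choose the constant in (F1) so that its failure contributes at most $1$ to $\mathbb EZ_n$. Failure of Lemma 3.4 for some $V=[v_i]_{i\in B}$ contributes a negligible amount. Assume that both bounds hold.

Suppose $(B,s)$ is counted, with associated $J$ and $z$. Obtain $t_\pm$ by clipping $t_{\pm1}$ from (3) and rounding outwards. If $\|e\|_2\le2\varepsilon$, then $z+e\in\mathbf R$. Expand the product over $B$ in $W(z+e)$. By (F1), the term indexed by $s$ is at least

$$\exp\Big(-\frac{\|V^Te\|_2^2+C}{2\varepsilon^4}-C\varepsilon m\Big),$$

with $C$ independent of $\varepsilon$.

The centered Gaussian with covariance $(\varepsilon^4/m)(VV^T/m+\varepsilon^2\mathrm{Id})^{-1}$ has mean squared norm at most $\varepsilon^2$. It therefore puts mass at least $3/4$ on $\|e\|_2\le2\varepsilon$, and

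$$\int_{\|e\|_2\le2\varepsilon}\exp\Big(-\frac{\|V^Te\|_2^2}{2\varepsilon^4}\Big)de\ge\frac34\Big(\frac{2\pi\varepsilon^4}m\Big)^{d/2}\det(VV^T/m+\varepsilon^2\mathrm{Id})^{-1/2}.$$

Different $s$ index different terms. By Lemma 3.4, each counted $s$ contributes at least

$$(2\pi e\,\varepsilon^4/m)^{m/2}e^{-o_\varepsilon m}\tag{5}$$

to $\sum_{J,t_\pm}\int_{\mathbf R}W$.

*Step 2: the expected weight.* Fix $J$, $t_\pm$ and $\zeta\in\mathbf R$. By independence, $\mathbb EW(\zeta)=\alpha^m\beta^{n-m}$, where $\alpha$ and $\beta$ are the expectations of the two types of factor.

Let $U=\{j:|\zeta_j|>m^{-1/4}\}$ and $\tau=\|\zeta_{U^c}\|_2$. Then $|U|\le4\sqrt m$ and $\delta/2\le\tau\le2$. Condition on $u$ and $v_U$. By (F2), we may replace $v_{U^c}^T\zeta_{U^c}$ by $\tau g$, at an additive cost of $O(m^{-1/4})$ in each expectation.

Let $q_+$ and $q_-$ be the conditional probabilities that $v_U^T\zeta_U+\tau g$ lies above $t_+(u)$ and below $t_-(u)$, respectively. Its conditional density at $t_\pm(u)$ equals $I(q_\pm)/\tau$. This density is bounded and Lipschitz, with constants depending only on $\delta$. The two conditional expectations are therefore at most

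$$\frac{\sqrt{2\pi}\,\varepsilon^2}\tau\big(I(q_+)+I(q_-)+o_\varepsilon\big)\qquad\text{and}\qquad1-q_+-q_-+o_\varepsilon.$$

Put $q=\mathbb E(q_++q_-)\in[0,1]$. Jensen's inequality for the concave function $I$ gives

$$\alpha\le\frac{\varepsilon^2}\tau\big(2\sqrt{2\pi}\,I(q/2)+o_\varepsilon\big),\qquad\beta\le\min\{1,\,1-q+o_\varepsilon\}.$$

Replace $q$ by $\max\{q-o_\varepsilon,0\}$ and use the uniform continuity of $I$. Since $G(n/m)\ge G(\Lambda)>0$, we obtain

$$\mathbb EW(\zeta)\le(\varepsilon^2/\tau)^m\,G(n/m)^me^{o_\varepsilon m},\tag{6}$$

uniformly in $J$, $t_\pm$ and $\zeta$.

*Step 3: integration.* Split $\mathbf R$ according to $U$, and use polar coordinates on $U^c$:

$$\int_{\mathbf R}\tau^{-m}d\zeta\le\sum_{|U|\le4\sqrt m}4^{|U|}\,\big|\mathbb S^{d-|U|-1}\big|\int_{\delta/2}^2\tau^{d-|U|-1-m}d\tau=\Big(\frac{2\pi e}m\Big)^{m/2}e^{o(m)}.$$

Integrate (6), sum over the polynomially many $(J,t_\pm)$, and divide by (5). The expected number of $s$ counted under the assumptions of Step 1 is at most $G(n/m)^me^{o_\varepsilon m}$. Finally, sum over $B$, using $\binom nm\le(\lambda^\lambda/(\lambda-1)^{\lambda-1})^m$ with $\lambda=n/m$. The theorem follows from (2) on letting $\varepsilon\to0$. $\square$

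### 3.3 Anti-concentration

Let $\nu$ denote the law of $\xi^\circ$ and also its product laws. Let $\nu_{\min}$ and $\nu_{\max}$ be the smallest and largest atoms of $\xi^\circ$. Fix $\varepsilon\in(0,H/4)$. A tail $v$ is *typical* if $\nu(v)\le e^{-(H-\varepsilon)d}$. By Hoeffding's inequality, this has probability at least $1-e^{-cd}$. A vector $z$ is *diffuse* if

$$\sup_t\mathbb P(v\text{ typical},\ v^Tz=t)\le e^{-(H-4\varepsilon)d}.$$

**Proposition 3.5 (normals are diffuse).** *Fix $\delta\in(0,1)$ and $\ell\in\mathbb N$. Except with negligible probability, the following holds. If $v_1,\dots,v_d$ are typical, then every $\delta$-incompressible unit vector $z$ for which $v_1^Tz,\dots,v_d^Tz$ take at most $\ell$ values is diffuse.*

This is a version of Tikhomirov's inversion of randomness [8], with the entropy exponent of [9]. The greedy path and the threshold scale below are ideas from [8]. We give a full proof because we need several unknown levels.

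**Lemma 3.6 (random averaging).** *Fix $K$. Let $w_1,\dots,w_l$, with $l\le d$, be independent and uniform on unit intervals contained in $[-d,d]$. Let $g\ge0$ be $e^{Kd}$-Lipschitz and supported in $[-d^3,d^3]$. Suppose $\int g\le\kappa$, where $\kappa\ge d^{-7}$, and let $\rho>0$. Except with uniformly negligible probability,*

$$\sup_t\sum_{v\in\mathbb R^l:\ \nu(v)\le\rho}\nu(v)\,g(t-v^Tw)\le e^{o(d)}\rho\|g\|_\infty+2d^2\kappa.$$

*Proof.* Put $g_i(t)=\mathbb E_\xi\,g(t-\sum_{j\le i}\xi_j^\circ w_j)$. For a starting point $s_0$ and a word $\omega_1,\dots,\omega_l$ in the support of $\nu$, set $s_i=s_{i-1}+\omega_iw_i$ and

$$Y_i:=\sum_{\omega\ne\omega_i}\nu(\omega)\,g_{i-1}\big(s_{i-1}+(\omega_i-\omega)w_i\big).$$

Given $w_1,\dots,w_{i-1}$, the mean of $Y_i$ is at most $C\kappa$. So $Y_i>d\kappa$ has conditional probability at most $C/d$. With $l_0=\lceil d/\sqrt{\log d}\,\rceil$, the probability of at least $l_0$ such steps is at most $2^d(C/d)^{l_0}$, which is negligible.

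Take a union over all words and all $s_0$ in a grid of mesh $d^{-7}e^{-Kd}$ in $[-2d^3,2d^3]$. By Lipschitz continuity, every path starting in this interval has fewer than $l_0$ steps with $Y_i>2d\kappa$.

Let $F_i(t,\rho)$ be the sum in the statement for the first $i$ coordinates. Then $F_i\le g_i$, $F_0(t,\rho)=g(t)\mathbf 1_{\rho\ge1}$, and

$$F_i(t,\rho)=\sum_\omega\nu(\omega)\,F_{i-1}\big(t-\omega w_i,\ \rho/\nu(\omega)\big).$$

Start from $t$ with $F_l(t,\rho)>0$ and work backwards, always choosing a letter $\omega_i$ that maximizes the value of $F_{i-1}$. The resulting path starts in $[-2d^3,2d^3]$. The values $F_i^*$ along it satisfy

$$F_i^*\le F_{i-1}^*\qquad\text{and}\qquad F_i^*\le\nu(\omega_i)F_{i-1}^*+Y_i.$$

Use the first inequality when $Y_i>2d\kappa$, and the second otherwise. This gives

$$F_l^*\le\nu_{\min}^{-l_0}\,\nu(\omega_1,\dots,\omega_l)\,F_0^*+2d^2\kappa.$$

Finally, $F_0^*=0$ unless $\nu(\omega_1,\dots,\omega_l)\le\rho$. $\square$

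Define

$$Q(w,h):=\sup_t\mathbb P\big(v\text{ typical},\ |v^Tw-t|\le h\sqrt d\big).$$

Let $\mathbf W$ consist of the $w\in\mathbb R^d$ with $\|w\|_2\le2\sqrt d$ that have at least $\delta^3d/2$ coordinates of modulus in $[\delta/4,2/\sqrt\delta]$. Call these coordinates *moderate*.

**Lemma 3.7 (concentration is rare).** *There is a constant $K_0$ such that $\{w\in\mathbf W:Q(w,h)>K_0h\}$ has negligible volume, uniformly for $e^{-(H-3\varepsilon)d}\le h\le1$.*

*Proof.* Choose $\eta\in(0,\delta^3/4)$ with $\nu_{\min}^{-2\eta}\le e^\varepsilon$. Partition the coordinates into $J_1,J_2,J_3$, with $|J_2|=|J_3|=\lfloor\eta d\rfloor$. There are at most $3^d$ partitions, and $\mathbf W$ meets at most $C^d$ unit lattice cubes. Fix a partition and such a cube, and let $w$ be uniform on the cube. It suffices to show that, except with negligible probability, $Q(w,h)\le K_0h$ whenever all coordinates in $J_2$ are moderate.

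Put $R=2h\sqrt d$, $g_0(t)=R^{-1}(1-|t|/R)_+$ and $\rho=e^{-(H-2\varepsilon)d}$. Define

$$g_1(t)=\mathbb E_v\big[\mathbf 1_{\nu(v_{J_1})\le\rho}\,g_0(t-v_{J_1}^Tw_{J_1})\big],\qquad g_i(t)=\mathbb E_v\,g_{i-1}(t-v_{J_i}^Tw_{J_i})\quad(i=2,3).$$

These functions are $e^{2Hd}$-Lipschitz, are supported in $[-d^3,d^3]$, and have integral at most $1$. A typical $v$ satisfies $\nu(v_{J_1})\le\rho$, so

$$Q(w,h)\le4h\sqrt d\,\|g_3\|_\infty.\tag{7}$$

*First block.* Lemma 3.6 gives $\|g_1\|_\infty\le e^{o(d)}\rho/R+2d^2\le3d^2$. Hence $\|g_1\|_{L^2}^2\le3d^2$.

*Second block.* Let $D$ be the distance between two fixed points of $\Omega$. The characteristic function $\chi$ of $v_{J_2}^Tw_{J_2}$ satisfies

$$|\chi(\theta)|\le\exp\Big(-c\sum_{j\in J_2}\sin^2(D\theta w_j/2)\Big).$$

For $|\theta|\le\theta_0:=\sqrt\delta/D$, moderateness gives $|\chi(\theta)|\le e^{-cd\theta^2}$.

For fixed $|\theta|\ge\theta_0$, the events $|\sin(D\theta w_j/2)|\le d^{-1/4}$ are independent, each of probability at most $Cd^{-1/4}$. Except with negligible probability, at most half of them occur, and then $|\chi(\theta)|\le e^{-c\sqrt d}$. Since $\chi$ is $d^2$-Lipschitz, a union over a grid gives $|\chi|\le d^{-5}$ for all $\theta_0\le|\theta|\le e^{5Hd}$. Beyond this range we use $|\widehat{g_2}(\theta)|\le|\widehat{g_0}(\theta)|\le4/(R\theta)^2$.

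Split $g_2=g_{\rm low}+g_{\rm high}$ at frequency $\theta_0$. Fourier inversion and Plancherel's identity give a constant $K_1\ge1$ with

$$\|g_{\rm low}\|_\infty\le K_1/\sqrt d,\qquad\|g_{\rm high}\|_{L^2}^2\le4d^{-8}.$$

The excess $g:=(g_2-2K_1/\sqrt d)_+$ satisfies $g\le\sqrt d\,g_{\rm high}^2$. Thus $\int g\le d^{-7}$, and also $\|g\|_\infty\le3d^2$.

*Third block.* Condition on the first two blocks. Apply Lemma 3.6 to $g$ with threshold $\nu_{\max}^{|J_3|}$, which excludes no word. The average of $g$ is at most $e^{o(d)}\nu_{\max}^{|J_3|}3d^2+2d^{-5}\le1/\sqrt d$. So $\|g_3\|_\infty\le(2K_1+1)/\sqrt d$, and (7) finishes the proof. $\square$

*Proof of Proposition 3.5.* Suppose the $v_i$ are typical and $z$ violates the conclusion. Put $w=\sqrt d\,z$. Fewer than $\delta d$ coordinates of $w$ exceed $1/\sqrt\delta$ in modulus, so the others have total squared norm greater than $\delta^2d$. At least $3\delta^3d/4$ of them must have modulus at least $\delta/2$. Hence $w+[-h,h]^d\subseteq\mathbf W$ for $h\le\delta/4$.

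Fix $K\ge\max\{4/\delta,\,(8M+4)K_0\}$. Consider the scales $h=2^{-j}\delta/4$, $j\ge0$, with $h\ge e^{-(H-3\varepsilon)d}$. The inequality $Q(w,h)>Kh$ fails at the largest scale. It holds at the smallest, because $z$ is not diffuse. At the largest scale where it holds,

$$Kh<Q(w,h)\le2Kh.\tag{8}$$

Round the values $v_i^Tw$ to multiples $t_i$ of $h\sqrt d$. These take at most $\ell$ distinct values and have modulus $O(d)$. There are therefore $e^{O(d)}$ possibilities for $(h,t_1,\dots,t_d)$. Put

$$\psi_t(v,w'):=\mathbf 1_{v\text{ typical}}\exp\Big(-\frac{|v^Tw'-t|}{h\sqrt d}\Big),\qquad\bar\psi_t(w'):=\mathbb E_v\psi_t(v,w').$$

Let $e$ be uniform on $[-h,h]^d$. For each fixed $v$, the variable $X=v^Te/(h\sqrt d)$ satisfies $\mathbb EX^2\le M^2$ and $\mathbb E\exp|X|\le2\exp(M^2/2)$. By Markov's inequality, each of the following holds with probability at least $7/8$ over $e$.

1. $Q(w+e,h)>K_0h$. Indeed, $|X|>4M$ has probability at most $1/16$. So, with probability at least $7/8$, half of the mass witnessing (8) stays in an interval of radius $(4M+1)h\sqrt d$. Cover this interval by at most $4M+2$ intervals of radius $h\sqrt d$.
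2. $\bar\psi_{t_i}(w+e)\le K_2h$ for all $i$, for a constant $K_2$. Indeed, $\bar\psi_t(w)\le4Q(w,h)\le8Kh$, so $\mathbb E_e\bar\psi_t(w+e)\le16\exp(M^2/2)Kh$, and only $\ell$ levels occur.
3. $\sum_i|v_i^Te|/(h\sqrt d)\le8Md$.

For given $(h,t_1,\dots,t_d)$, the set

$$\mathbf D:=\{w'\in\mathbf W:\ Q(w',h)>K_0h,\ \ \bar\psi_{t_i}(w')\le K_2h\text{ for all }i\}$$

is deterministic. We have shown that a violation forces

$$\int_{\mathbf D}\prod_{i=1}^d\psi_{t_i}(v_i,w')\,dw'\ge\tfrac12(2h)^d\exp\big(-(8M+1)d\big).$$

The expectation of this integral is at most $\operatorname{vol}(\mathbf D)(K_2h)^d$. So the inequality has probability at most $C^d\operatorname{vol}(\mathbf D)$, which is negligible by Lemma 3.7. A union over $(h,t_1,\dots,t_d)$ completes the proof. $\square$

## 4 Well-posedness at finite precision

We now combine the three results of Section 3, first for separable regularization and then for the LASSO.

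### 4.1 Separable regularization

**Theorem 4.1 (large defects come from few measurements).** *Let $f$ be as in Section 2 and $\Lambda\ge1$. Put $\Gamma=\Psi(\Lambda)$ for the LASSO and $\Gamma=e\Lambda|\Sigma|$ otherwise, and let $k_\Lambda=\lfloor\log\Gamma/H\rfloor$. There are $r\ge2$ and $c>0$ such that, for large $m$, the following holds with probability at least $1-e^{-cm}$. For all $n\le\Lambda m$, every basic certificate of $A_n$ with more than $m+k_\Lambda$ tight columns has at most $r$ nonzero entries.*

*Proof.* Take $r$ and $\delta$ from Proposition 3.2 with $\theta=1/|\Sigma|$. Choose $\varepsilon>0$ with

$$(k_\Lambda+1)(H-4\varepsilon)>\log\Gamma.\tag{9}$$

With probability at least $1-e^{-cm}$, the first $\lfloor\Lambda m\rfloor$ columns have three properties:

- the conclusion of Proposition 3.2 holds;
- for every $J$ of size $r$, all tails are typical;
- for every such $J$ and every $d$ columns, the conclusion of Proposition 3.5 holds with $\ell=|\Sigma||\Omega|^r$.

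Suppose that on this event a certificate $y$ of some $A_n$ violates the theorem. Choose a basis $B\subset T(y)$ and a set $E\subseteq T(y)\setminus B$ of size $k_\Lambda+1$. Then $y=A_B^{-T}s$ for some $s\in\Sigma^B$. Some value occurs at least $m/|\Sigma|$ times in $s$, so $y$ is spread, with associated $J$ and $z$. By (3), the numbers $v_i^Tz$, $i\in B$, take at most $\ell$ values. Thus $z$ is diffuse.

Now fix $n$, $E$ and $J$, for which there are polynomially many choices. Call $(B,s)$ a *candidate* if $B$ is a basis disjoint from $E$, and $A_B^{-T}s$ is a certificate for the columns outside $E$, is spread with respect to $J$, and has diffuse $z$. Candidates depend only on the columns outside $E$.

Their expected number is at most $(\Gamma+o(1))^m$. For the LASSO this follows from Theorem 3.3 and Lemma 2.4. In general it follows from $\binom nm|\Sigma|^m\le(e\Lambda|\Sigma|)^m$.

Condition on the columns outside $E$ and on the heads of those in $E$. By (3) and diffuseness, the probability that all columns in $E$ have typical tails and are tight for a given candidate is at most

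$$\big(|\Sigma|\,e^{-(H-4\varepsilon)d}\big)^{k_\Lambda+1}.$$

By (9), the union bound is exponentially small. $\square$

### 4.2 The LASSO

*Proof of Theorem 1.1.* The lower bound in (i) is Lemma 2.3. By (F4), we may assume that $A_m$ is invertible. Then $\Delta(A_n)=0$ and $N(A_n)\le m$ for $n\le m$.

For fixed $r$, every set of $r$ rows of $A_m$ displays all patterns, except with probability at most $m^r|\Omega|^r(1-\nu_{\min}^r)^m$. Theorem 4.1 and Lemmas 2.2 and 2.3 then give

$$\Delta(A_n)\le\max\{N(A_n)-m,\ k_\Lambda\}\qquad(m\le n\le\Lambda m).\tag{10}$$

By right-continuity of $\Psi$, there is $\Lambda_0>1/p$ with $k_{\Lambda_0}=k$. Applying (10) with $\Lambda_0$ proves (i) for $n\le\Lambda_0m$.

Apply Hoeffding's inequality to the first row or to the difference of the first two rows, according to which term defines $p$. With probability at least $1-e^{-cm}$, this vector attains its largest possible modulus at least $(1+c')m$ times among the first $\lfloor\Lambda_0m\rfloor$ columns, for some $c'>0$. Hence $N(A_n)-m\ge c'm$ for every $n>\Lambda_0m$. For these $n$, the term $k_\Lambda$ in (10) is redundant. This proves (i).

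If $H>\log\Psi(1/p)$, then $k=0$, and (i) gives the equivalence in (ii) for $n\le\Lambda_0m$. For larger $n$ we have $N(A_n)>m$, and the problem is ill-posed by Lemma 2.3. $\square$

## 5 Implications

This section applies Theorem 1.1 to quantized operators, compares it with general position, and returns to the cost of verifying well-posedness. Unless stated otherwise, $f=\gamma\|\cdot\|_1$.

### 5.1 The number of bits

**Corollary 5.1 (probability of well-posedness).** *Let $\xi$ be uniform on a symmetric set of $L\ge2$ points. Uniformly in $n$,*

$$\mathbb P\big(\text{problem (1) is well-posed}\big)=\mathbb P\big(\mathrm{Bin}(n,2/L)\le m\big)^m+O(e^{-cm}).$$

*Proof.* For $L=2$ we have $N(A_n)=n$, so the claim follows from Lemma 2.3 and (F4). For $L\ge3$ we have $p=2/L$ and $H=\log L$. Lemma 2.4 gives $\Psi(L/2)<L$, so Theorem 1.1(ii) applies.

For $n\le m$ there is nothing more to prove. For $n>m$, every pair of rows displays all patterns, except with exponentially small probability. A column that is extreme for a difference of two rows is then extreme for each of them. So $N(A_n)$ equals the largest of the $m$ independent $\mathrm{Bin}(n,2/L)$ counts of extreme letters in the rows. $\square$

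With $j$ bits per entry, the threshold is therefore $n/m=2^{j-1}$. Theorem 3.3 is essential here. At the threshold, the number $\binom nm2^m$ of all signed bases grows faster than $L^m$, so anti-concentration alone would not suffice.

If $\xi$ is uniform on $L$ points with $\max\Omega\ne-\min\Omega$, then $p=1/L$. Lemma 2.4 gives $k=0$ for $L\ge5$, and $k\le1$ for $L=2,3,4$. In particular, for fair $0/1$ entries and $n/m\to\lambda<2$, all solution sets are points or segments with high probability.

For arbitrary $\xi$, Hoeffding's inequality gives $N(A_n)/m\to p\lambda$ in probability when $n/m\to\lambda\ge1$. Theorem 1.1(i) then yields the following.

**Corollary 5.2 (phase transition).** *Let $n/m\to\lambda$. If $\lambda<1/p$, then $\Delta(A_n)\le k$ with probability tending to one. If $\lambda>1/p$, then $\Delta(A_n)=N(A_n)-m$ with probability tending to one, and $\Delta(A_n)/m\to p\lambda-1$ in probability.*

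### 5.2 Comparison with general position

The general position condition of [2] fails as soon as some row has more than $m$ entries of the same nonzero modulus. Well-posedness is sensitive only to extreme values, and the gap can be large.

For example, let $\xi$ be uniform on $\{-L,\dots,L\}$ with probability $1-p$, and uniform on $\{\pm(L+1)\}$ with probability $p$. By Lemma 2.4, the entropy condition holds for large $L$ with $p=e^{-cL^2}$ and a small absolute constant $c$. General position is then lost at a ratio $n/m$ of order $L$, while well-posedness persists up to $n/m=e^{cL^2}$.

There is also a geometric formulation. Let $m\le n\le\Lambda m$. Testing against $a_i-\mu\mathbf 1$ and applying Hoeffding's inequality shows that the points $\pm a_i$ are distinct vertices of their convex hull, except with exponentially small probability. Its facets correspond to basic certificates $y$ and have $|T(y)|$ vertices. Under the entropy condition, this random polytope is therefore simplicial exactly until $N(A_n)$ exceeds $m$.

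### 5.3 Computational complexity

Verifying well-posedness of the LASSO is co-NP-hard in the worst case [1, Subsection 4.3]. The number $N(A)$, however, can be computed in $O(m^2n)$ operations. Under the entropy condition, the test $N(A)\le m$ decides well-posedness with exponentially small error probability, and its negative answers are always correct.

The same subsection of [1] considers the least dimension of a subdifferential that meets the row space of $A$. For the LASSO with $\operatorname{rank}A=m$, this quantity equals $n-m-\Delta(A)$. Theorem 1.1 determines it to within $k$ for every distribution.

For general separable $f$, a basic certificate supported on $r$ given rows is determined by $r$ tight columns and their slopes. All such certificates can be listed in polynomial time. By Theorem 4.1 and (F4), this computes $\max\{\Delta(A_n),k_\Lambda\}$ for $n\le\Lambda m$, with exponentially small error probability.

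## 6 Conclusions

For random forward operators of finite precision, the bad measurements observed in [1], together with differences of two measurements, account for the defect of the LASSO up to an additive constant. They account for all of it when the entropy of an entry exceeds $\log\Psi(1/p)$. This locates the transition for every finitely supported distribution and gives the probability of well-posedness for symmetric uniform quantization.

We expect that $k$ can always be replaced by zero, but we have not proved this, even for fair $0/1$ entries. Our argument gains a factor of about $e^{-Hm}$ from each additional tight column, which is all the randomness one column contains. Sharp thresholds for non-separable regularization, such as total variation on graphs, also remain open.
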